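# Subquadratic estimation for the maximum of infinite horizon Gaussian processes with arbitrary correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that a discrete time Gaussian process with negative drift ever exceeds a level $b$. The drift and the standard deviation are regularly varying with indices $H_\mu>H_\sigma>0$, and the correlations are arbitrary. The relevant horizon is about $N=b^{1/H_\mu}$. The Target Bridge Sampler of Blanchet and Li, and to our knowledge every later method with a relative error guarantee in this generality, needs at least order $N^2$ function evaluations in the worst case. We show that any fixed relative mean squared error is attained with $N^{4/3+\xi}$ evaluations, for every $\xi>0$ and all large $b$, when real arithmetic and access to a covariance have unit cost. The estimator therefore reads a vanishing fraction of the covariance matrix. We also show that no exponent below one is possible in general. The analysis rests on a dimension-free inequality of van den Berg–Kesten type for nearly uncorrelated Gaussian exceedances. The result is asymptotic: the estimator is biased and its constants are large.

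## 1 Introduction

The all time maximum of a Gaussian process with negative drift describes the buffer content of a queue with Gaussian input. Simulation can approximate its tail without any model for the dependence. This generality seems to have a price, since a general covariance matrix must apparently be read before a path can be simulated. We show that estimating the tail is much cheaper than reading the matrix.

**Problem setup.** Let $(X_j:j\ge1)$ be a centered Gaussian process with standard deviations $\sigma_j>0$, and let $\mu_j\ge0$. As in Blanchet and Li (2010), we assume only that $\sigma_\cdot$ and $\mu_\cdot$ are regularly varying with indices $0<H_\sigma<H_\mu<\infty$. The quantity of interest is
$$\alpha(b)=\mathbb P\Big(\sup_{j\ge1}(X_j-\mu_j)>b\Big),\qquad b\nearrow\infty .$$
We write $N=b^{1/H_\mu}$. A *function evaluation* is one of the following: an arithmetic operation or comparison on real numbers; an evaluation of an elementary function, or of the Gaussian distribution function or its inverse; the generation of a uniform variable; or the reading of one $\mu_j$ or one $\mathrm{Cov}(X_i,X_j)$.

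**Asymptotics.** Exact asymptotics for the maximum, such as those of Hüsler and Piterbarg (1999) and Dieker (2005), require a specified local correlation structure. For general covariances there is a literature on the geometry of near-maximizers. Chatterjee (2014) and Ding, Eldan and Zhai (2015) give conditions under which many nearly uncorrelated coordinates are close to the maximum. Upper bounds on the diameter and the number of near-maximizers appear in Ota (2026) and in arXiv:2612.44832, respectively. We shall need a geometric tail bound for the number of nearly uncorrelated exceedances, with constants that do not depend on the dimension.

**Simulation.** Theorems 1 and 2 of Blanchet and Li (2010) bound the squared coefficient of variation of the Target Bridge Sampler (TBS) by $N^{2+o(1)}$. One replication costs $N^{3+o(1)}$, so their bounds give a fixed relative error at cost $N^{5+o(1)}$.

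Order $N$ replications in fact suffice for mixture estimators of this kind; see Karp, Luby and Madras (1989) and Owen, Maximov and Chertkov (2019). Sharing one factorization among the replications brings the total to $N^{3+o(1)}$, or to the cost of multiplying two $N\times N$ matrices. The Markov chain of Kahalé (2017) avoids the factorization, but spends at least order $N^2$ on a path.

Faster methods use structure. Adler, Blanchet and Liu (2012) and Li and Liu (2015) assume regularity of a field on a compact set, and Cao and Katzfuss (2023) use a Vecchia approximation. For arbitrary correlations we know of no earlier relative error method that breaks the quadratic barrier.

**Contributions.**

i) Under the assumptions above, we estimate $\alpha(b)$ to any fixed relative mean squared error with $b^{4/(3H_\mu)+\xi}$ function evaluations, for all large $b$ and uniformly over correlation structures (Theorem 1).

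ii) We show that $b^{1/H_\mu-\xi}$ covariance readings are necessary in the worst case (Proposition 1). The gap between the exponents $1$ and $4/3$ remains open.

iii) We prove a geometric tail bound for the number of nearly uncorrelated exceedances of a Gaussian vector. It holds when the probability of some exceedance is bounded away from one and the correlations in question are small relative to the thresholds (Theorem 3).

Unlike TBS, our estimator does not produce conditional paths. We do not obtain polynomial dependence on the accuracy, and the logarithmic factors are too large for practical use.

**Outline, notation and organization.** We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\bar\Phi=1-\Phi$. For a random vector $Z$ and a vector of thresholds $t$, put
$$P_Z(t)=\mathbb P(Z_j>t_j\text{ for some }j).$$
Adding a scalar to $t$ means adding it to each coordinate. An index $j$ with $Z_j>t_j$ is an *exceedance*.

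Except in Section 4, $n$ is large and $\ell=\log n$. The notation $\tilde O(x)$ means at most $Cx\ell^C$, where $C$ may depend on the accuracy parameter $\varepsilon$ but not on the correlations. A probability is *negligible* if it is $O(n^{-a})$ for every $a$, with the same uniformity.

Section 2 presents the strategy and the main results. Section 3 reduces the problem to a finite one with moderate thresholds, and Section 4 proves the exceedance inequality. Sections 5 to 7 construct the estimator and count its cost.

## 2 Basic Strategy of Sketched Target Sampling

Suppose that the problem has been reduced to $n$ coordinates.

**Sketching.** We regress the process on $F=n^{1/3}$ random coordinates, called landmarks. Each residual is then appreciably correlated with only $\tilde O(n/F)$ others, which we call its neighbors. We next replace the covariance matrix by the empirical covariance of polylogarithmically many copies of the process. The regression part of these copies is generated everywhere, at cost $\tilde O(nF)$. The residual part is generated only on request, and $Q$ requests cost about $Q^2$.

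**Cluster counting.** Given the regression part, let $W$ be the set of exceedances that have no earlier exceeding neighbor. Some exceedance occurs exactly when $W\ne\emptyset$. This is the declumping device of Aldous (1989). We show that $|W|$ has a light tail, so that a fixed number of its factorial moments determine $\mathbb P(W\neq\emptyset)$ to the required accuracy. These moments can be estimated with $\tilde O(n/F)$ requests.

**Target sampling.** As in TBS, we choose a target coordinate in proportion to its marginal probability and condition it to exceed. We then draw only the regression part. The trial is examined on blocks of doubling size and is usually abandoned early, in the spirit of Karp, Luby and Madras (1989). The total cost is essentially $nF+(n/F)^2$, which explains the choice of $F$.

**An instructive case.** Take coordinates $(\zeta_i+\zeta'_j)/\sqrt2$, $i,j\le\sqrt n$, built from independent standard Gaussians. Each has only $O(\sqrt n)$ neighbors. Yet the maximum is a sum of two independent maxima, and its limit law is a convolution of two Gumbel laws. Sparse dependence therefore does not make the process behave like a family of independent clusters. This is why we use moments of $|W|$ instead of a Poisson approximation.

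**Main results.**

**Theorem 1.** *Let $\sigma_\cdot$ and $\mu_\cdot$ be regularly varying with indices $0<H_\sigma<H_\mu<\infty$, and let $\varepsilon,\xi>0$. There is an estimator $\hat\alpha(b)$ that, for all $b\ge b_0$, uses at most*
$$b^{4/(3H_\mu)+\xi}$$
*function evaluations and satisfies $\mathbb E(\hat\alpha(b)/\alpha(b)-1)^2\le\varepsilon^2$. The level $b_0$ depends on $\varepsilon$, $\xi$, $\sigma_\cdot$ and $\mu_\cdot$, but not on the correlations.*

Theorem 1 is deduced in Section 3 from the following finite version, whose proof is completed in Section 7.

**Theorem 2.** *Fix $0<\varepsilon\le1/100$ and let $n$ be a large power of $8$. Let $Y\in\mathbb R^n$ be a centered Gaussian vector with unit variances and arbitrary correlations, and let $|u_j|\le\ell^6$ for all $j$. With $\tilde O(n^{4/3+42\varepsilon})$ function evaluations one can estimate $P_Y(u)$ with relative error at most $9\varepsilon$, except with negligible probability.*

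**Proposition 1.** *For all $0<H_\sigma<H_\mu$ and $\xi>0$ there are regularly varying $\sigma_\cdot$, $\mu_\cdot$ with these indices such that the following holds for large $b$. Every estimator whose relative mean squared error is at most $1/50$ for all correlation structures reads at least $b^{1/H_\mu-\xi}$ covariances in the worst case.*

The proof of Proposition 1 closes Section 7.

## 3 Time Truncation and Reduction of the Level

The standardized thresholds in $\alpha(b)$ are powers of $b$, whereas Theorem 2 needs logarithmic ones. Two lemmas allow us to pass between these regimes. They are relative error versions of familiar anti-concentration and comparison arguments; compare Chernozhukov, Chetverikov and Kato (2015). In both, $Z\in\mathbb R^n$ is centered Gaussian with unit variances and covariance $\Sigma$, and $t_j\le T$ for all $j$, where $T\ge1$.

**Lemma 1.** *If $0\le h\le1$, then $P_Z(t+h)\ge e^{-3Th}P_Z(t)$.*

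**Lemma 2.** *Let $Z'$ be centered Gaussian with unit variances and covariance $\Sigma'$, and let $Z^s$ be centered Gaussian with covariance $(1-s)\Sigma+s\Sigma'$. Suppose that each pair $i\ne j$ satisfies at least one of the conditions*
$$|\Sigma_{ij}-\Sigma'_{ij}|\le T^{-2}\ell^{-5},\qquad \sup_{0\le s\le1}\mathbb P(Z^s_i>t_i,\ Z^s_j>t_j)\le n^{-3}T^{-2}P_Z(t).$$
*Then $P_{Z'}(t)=(1+O(1/\ell))P_Z(t)$.*

*Proof of Lemma 1.* Let $J$ be the least maximizer of $Z_j-t_j$. Write $Z=Z_j\Sigma_{\cdot j}+Z^\perp$, with $Z^\perp$ independent of $Z_j$. Since $\Sigma_{ij}\le1$, given $Z^\perp$ the event $\{J=j\}$ is a half-line $\{Z_j>c\}$ up to its endpoint, with $c\in[-\infty,\infty]$. Hence
$$\mathbb P(J=j,\ Z_j>t_j+h)\ge\frac{\bar\Phi(t_j+h)}{\bar\Phi(t_j)}\,\mathbb P(J=j,\ Z_j>t_j).$$
The ratio is at least $e^{-3Th}$, because $\varphi(x)/\bar\Phi(x)\le1+x_+$. Now sum over $j$. □

*Proof of Lemma 2.* Put $h=1/(T\ell)$, $y_j=(z_j-t_j)_+/h$, $S=\sum_jy_j^\ell$ and $f(z)=1-e^{-S}$. Then $f=0$ if there is no exceedance, and $f\ge1-e^{-2^\ell}$ if some $z_j>t_j+2h$. By Lemma 1, $\mathbb Ef(Z^s)=(1+O(1/\ell))P_{Z^s}(t)$.

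Hölder's inequality gives $\sum_jy_j^{\ell-1}\le eS^{1-1/\ell}$. Also $S^{2-2/\ell}\le S+S^2\le2(e^S-1)$. Therefore
$$\sum_{i\ne j}|\partial_{ij}f|\le e^2\ell^2h^{-2}S^{2-2/\ell}e^{-S}\le2e^2T^2\ell^4f .$$
For $i\neq j$, the derivative $\partial_{ij}f$ vanishes unless both indices exceed. Gaussian interpolation now gives
$$\Big|\frac d{ds}\mathbb Ef(Z^s)\Big|=\frac12\Big|\sum_{i\ne j}(\Sigma'_{ij}-\Sigma_{ij})\,\mathbb E\,\partial_{ij}f(Z^s)\Big|\le\frac{e^2}{\ell}\,\mathbb Ef(Z^s)+O(\ell^4/n)P_Z(t),$$
and Grönwall's inequality completes the proof. □

*Proof of Theorem 1, given Theorem 2.* We proceed in three steps.

*Truncation.* Put $u_j=(b+\mu_j)/\sigma_j$, $u_*=\min_ju_j$ and $D=H_\mu-H_\sigma$. For $j\le N$ we have $u_j\ge b/\max_{i\le N}\sigma_i$, and for $j>N$ we have $u_j\ge j^{D+o(1)}$. Together with the value at $j=\lceil N\rceil$, this gives $u_*=N^{D+o(1)}$.

Fix $\eta>0$, and let $n$ be the least power of $8$ above $N^{1+\eta}$. For large $b$ and all $j>n$ we have $u_j^2-u_*^2\ge j^D$. Recall that $\bar\Phi(x)\le\bar\Phi(u_*)e^{-(x^2-u_*^2)/2}$ for $x\ge u_*$, and that $\alpha(b)\ge\bar\Phi(u_*)$. It follows that the indices $j>n$ contribute $o(\alpha(b))$. So do the indices $j\le n$ with $u_j>u_*+\ell^2/u_*$, and we replace each of these by a copy of an index attaining $u_*$.

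Thus $\alpha(b)\sim P_Z(u)$, where $Z\in\mathbb R^n$ has unit variances, $u_*\le u_j\le u_*+\ell^2/u_*$, and $\log u_*\asymp\ell$.

*Change of scale.* At high levels only the scaled distances $u_*^2(1-\Sigma_{ij})$ matter, as in Hüsler and Reiss (1989). Put
$$\theta=\ell^{10}/u_*^2,\qquad \gamma_{ij}=1-\Sigma_{ij},\qquad K_{ij}=e^{-\gamma_{ij}/\theta}.$$
By the Schur product theorem, $K$ is a correlation matrix. Let $Y\sim N(0,K)$, let $\zeta$ be an independent standard Gaussian, and set $Z'_j=\sqrt{1-\theta}\,\zeta+\sqrt\theta\,Y_j$. Then $0\le\Sigma'_{ij}-\Sigma_{ij}\le\gamma_{ij}^2/(2\theta)$.

We apply Lemma 2 with $T=2u_*$. Pairs with $\gamma_{ij}\le\ell^2/u_*^2$ satisfy its first condition. For every other pair, the interpolated correlation is at most $\Sigma'_{ij}\le1-\ell^2/(2u_*^2)$. Hence
$$\mathbb P(Z^s_i+Z^s_j>2u_*)\le e^{-u_*^2/2-\ell^2/8},$$
which implies the second condition. We conclude that $P_{Z'}(u)\sim P_Z(u)$.

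*Integration.* Put $\chi=(u_*-\sqrt{1-\theta}\,\zeta)/\sqrt\theta$ and $w_j=(u_j-u_*)/\sqrt\theta\in[0,1]$. Then $P_{Z'}(u)=\mathbb E\,Q(\chi)$, where $Q(x)=P_Y(w+x)$. For $x<-\ell^5$ we have $Q(x)=1-o(1)$.

To treat large $\chi$, write $Y_j=\sqrt\theta\,Z'_j+\sqrt{1-\theta}\,\zeta_j$ with $\zeta_j$ standard Gaussian and independent of $Z'_j$. Then
$$\mathbb E[Q(\chi);\chi>3\ell^5]\le\sum_j\mathbb P(Z'_j>u_*,\ Y_j>3\ell^5)\le n\big(\bar\Phi(2u_*)+\bar\Phi(u_*)\bar\Phi(\ell^5)\big)=o(\alpha(b)).$$
Divide $[-\ell^5,3\ell^5]$ into $\tilde O(1)$ cells of length at most $\ell^{-6}$. By Lemma 1, $Q$ varies by a factor $1+O(1/\ell)$ on each cell. We estimate $Q$ at one point of each cell by Theorem 2, and weight the results by the known law of $\chi$.

Except with negligible probability, the resulting estimate has relative error at most $9\varepsilon+o(1)$. After it is truncated to $[0,n\bar\Phi(u_*)]$, its relative error never exceeds $n$. The relative mean squared error is therefore at most $(10\varepsilon)^2$ for large $b$. The cost is $\tilde O(n^{4/3+42\varepsilon})$, and it remains to take $\varepsilon$ and $\eta$ small enough. □

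## 4 Separated Exceedances

For increasing events in a product space, the inequality of van den Berg and Kesten (1985) shows that $r$ disjoint occurrences have geometrically small probability. The next theorem plays this role for Gaussian exceedances. It allows covariances of either sign.

**Theorem 3.** *For each $\varepsilon\in(0,1/2]$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. Let $Z$ be a nonsingular centered Gaussian vector with unit variances. Let $t_j\le T$ for all $j$, where $T\ge1$, and suppose that $\psi=P_Z(t)\le1-\varepsilon$. For $\rho\ge0$, let $E_r$ be the event that there are $r$ exceedances whose pairwise covariances are at most $\rho$. If $r\ge1$ and $r\rho T^2\le1$, then*
$$\mathbb P(E_r)\le C\psi e^{-cr}.$$

The proof uses the submultiplicativity of the Wills functional, which is due to Mourtada (2023, Theorem 5.2). We need a form with arbitrary intercepts and include a proof.

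**Lemma 3.** *Let $g$ be a standard Gaussian vector, and let $f_j(x)=\langle w_j,x\rangle+c_j$ be finitely many affine functions. Then*
$$\mathbb E\max_{j_1,\dots,j_r}\exp\Big(\sum_af_{j_a}(g)-\sum_{a<a'}\langle w_{j_a},w_{j_{a'}}\rangle\Big)\le\big(\mathbb Ee^{\max_jf_j(g)}\big)^r.$$

*Proof.* By induction it suffices to show, for two affine families $f_i$ and $f'_j$ with linear parts $w_i$ and $w'_j$, that
$$\mathbb E\max_{i,j}e^{f_i(g)+f'_j(g)-\langle w_i,w'_j\rangle}\le\mathbb Ee^{\max f_i(g)}\;\mathbb Ee^{\max f'_j(g)}.$$
Let $g'$ be an independent copy of $g$. For $s\in[0,1]$ and $p>1$, put
$$H_{ij}=f_i(g)+f'_j\big(sg+\sqrt{1-s^2}\,g'\big)-s\langle w_i,w'_j\rangle,\qquad\Psi=\Big(\sum_{i,j}e^{pH_{ij}}\Big)^{1/p}.$$
Let $\pi_{ij}$ be the probability weights proportional to $e^{pH_{ij}}$, and put $D=\langle w_i-w_{i'},w'_j-w'_{j'}\rangle$. Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\Psi=\frac{p-1}2\,\mathbb E\Big[\Psi\sum_{i,j,i',j'}\pi_{ij}\pi_{i'j'}D\Big].$$
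Exchanging $j$ and $j'$ reverses the sign of $D$ and multiplies $\pi_{ij}\pi_{i'j'}$ by $e^{psD}$. The inner sum therefore equals $\frac12\sum\pi_{ij}\pi_{i'j'}D(1-e^{psD})\le0$. Compare $s=1$ with $s=0$ and let $p\to\infty$. □

*Proof of Theorem 3.* Below, $C_1,C_2,\dots$ are absolute constants.

*Step 1: choice of slopes.* We find $\kappa_j\in(0,C_2T]$ such that $h=\max_j\kappa_j(Z_j-t_j)$ satisfies
$$\mathbb Ee^h\le C_1,\qquad\mathbb P(|h|\le s)\le C_3s\quad(s>0).\tag{1}$$
Choose $\kappa_0>0$ so small that $\mathbb E\cosh h\le2$ when all slopes equal $\kappa_0$. We minimize $\mathbb E(\cosh h-h^2)$ over all slopes $\kappa_j\ge\kappa_0$.

The function $\frac12\cosh y-y^2$ is bounded below. So wherever the objective is at most $2$, we have $\mathbb Ee^h\le C_1$. There $e^{\kappa_j^2/2-\kappa_jT}\le C_1$ as well, which gives $\kappa_j\le C_2T$. Hence a minimizer exists and satisfies these two bounds.

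Let $J$ be the index attaining $h$; it is almost surely unique by nonsingularity. At the minimizer the derivative in $\kappa_j$ is nonnegative, that is,
$$\mathbb E[h\sinh h\mid J=j]\ge2\,\mathbb E[h^2\mid J=j].\tag{2}$$
Given $J=j$, the variable $h$ is an affine function of a Gaussian vector restricted to a convex set, so its law is log-concave. A log-concave real variable $Y$ with $\mathbb EY^2=v^2$ satisfies
$$\|Y\|_p\le C_4pv\quad(p\ge1),\qquad \mathbb P(|Y|\le s)\le C_4s/v;$$
see Brazitikos et al. (2014), Section 2.4. The first bound gives $\mathbb E\,Y\sinh Y=v^2+O(v^4)$ as $v\to0$. Thus (2) forces $\mathbb E[h^2\mid J=j]$ to exceed an absolute positive constant. The second bound, averaged over $j$, completes (1).

*Step 2: a tail bound.* Let $h_r$ be the maximum of $r^{-1}\sum_{j\in S}\kappa_j(Z_j-t_j)$ over all sets $S$ of $r$ indices with pairwise covariances at most $\rho$. If there is no such set, there is nothing to prove. The variable $h_r$ is a convex function of the underlying standard Gaussian vector. Moreover $h_r\le h$ and $E_r\subset\{h_r>0\}$.

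By Lemma 3,
$$\mathbb Ee^{rh_r}\le e^{r^2\rho C_2^2T^2/2}C_1^r\le e^{C_5r},$$
so $\mathbb P(h_r\le C_5+1)\ge1-e^{-r}$. On the other hand $\mathbb P(h\le0)\ge\varepsilon$, so (1) gives $\mathbb P(h_r\le-s)\ge\varepsilon/2$ for $s=\varepsilon/(2C_3)$.

By the inequality of Ehrhard (1983), the map $x\mapsto\Phi^{-1}(\mathbb P(h_r\le x))$ is concave. (Paouris and Valettas (2018) use this concavity in a similar way.) Evaluating at $x=0$ yields
$$\Phi^{-1}(\mathbb P(h_r\le0))\ge\frac{s}{s+C_5+1}\,\Phi^{-1}(1-e^{-r})-|\Phi^{-1}(\varepsilon/2)|.$$
Since $\Phi^{-1}(1-e^{-r})$ is of order $\sqrt r$, we obtain $\mathbb P(E_r)\le Ce^{-cr}$.

*Step 3: the factor $\psi$.* If $\psi\ge1/4$ we are done. Otherwise, concatenate $m=\lfloor1/(2\psi)\rfloor$ independent copies of $Z$. The new vector has an exceedance with probability at most $1/2$, so Step 2 applies to it. Since $m\mathbb P(E_r)\le1/2$, we get
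$$\tfrac12m\,\mathbb P(E_r)\le1-(1-\mathbb P(E_r))^m\le Ce^{-cr}.$$
Finally, $m\ge1/(4\psi)$. □

## 5 Landmark Sketch

From now on we work in the setting of Theorem 2, and $K$ denotes the correlation matrix of $Y$. Set
$$F=n^{1/3},\qquad\delta=\ell^{-18},\qquad\Delta=\ell^{-70},\qquad k=\lceil\ell^2\Delta^{-2}\rceil .$$
Uniform landmarks are standard in Nyström approximation (Bach (2013)), and random projection was applied to Gaussian suprema by Meka (2012). Here most of the projection will never be generated.

Draw $i_1,\dots,i_F$ independently and uniformly from $\{1,\dots,n\}$. With independent standard Gaussians $\xi_j$, put
$$\tilde Y_j=\sqrt{1-2\delta}\,Y_j+\sqrt\delta\,\xi_j\quad(j\le n),\qquad\tilde Y_{n+a}=\sqrt{1-2\delta}\,Y_{i_a}+\sqrt\delta\,\xi_{n+a}\quad(a\le F).$$
The last $F$ coordinates are the landmarks. The covariance $M$ of $\tilde Y$ has diagonal $1-\delta$ and satisfies $M\succeq\delta I$. For $j\le n$, let $U_j$ be the conditional mean of $\tilde Y_j$ given the landmarks. Let $R$ be the covariance of $(\tilde Y_j-U_j:j\le n)$.

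Take $k$ independent copies of $\tilde Y$. Let $a_j\in\mathbb R^k$ list the copies of $U_j/\sqrt k$, and let $v_j\in\mathbb R^k$ list the copies of $(\tilde Y_j-U_j)/\sqrt k$. One factorization of the landmark covariance gives all the $a_j$ in $\tilde O(F^3+nF)=\tilde O(nF)$ evaluations.

Conditionally on these vectors, define the surrogate
$$Z_j=\langle a_j,G\rangle+\langle v_j,G'\rangle+s_j\zeta_j,\qquad s_j^2=1-|a_j|^2-|v_j|^2,$$
where $G,G'\in\mathbb R^k$ and the scalars $\zeta_j$ are independent standard Gaussians. Call distinct $i,j$ *neighbors*, written $i\sim j$, if $|M_{ij}-\langle a_i,a_j\rangle|>2\Delta$. Testing this costs $\tilde O(1)$.

Finally, relabel $1,\dots,n$ by a uniform random permutation. A *block* is a dyadic interval of the new labels.

**Lemma 4.** *Except with negligible probability, the following hold.*

*(a) $\delta/2\le s_j^2\le2\delta$ for all $j$, and $P_Z(u)=(1+O(1/\ell))P_Y(u)$.*

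*(b) $|\langle v_i,v_j\rangle|\le4\Delta$ whenever $i\ne j$ are not neighbors.*

*(c) Every index has at most $d_m=\tilde O(1+m/F)$ neighbors in each block of size $m$.*

The vectors $v_j$ are generated only on *request*.

**Lemma 5.** *A total of $Q$ requests, made adaptively in $\tilde O(1)$ batches, can be served with $\tilde O((Q+F)^2)$ function evaluations and negligible error in total variation.*

*Proof of Lemma 4.* By Bernstein's inequality, except with negligible probability, for all $i,j\le n$,
$$|\langle a_i,a_j\rangle-(M_{ij}-R_{ij})|\le\Delta,\qquad|\langle v_i,v_j\rangle-R_{ij}|\le\Delta .$$
This gives (b) and the bounds on $s_j$. It also shows that the covariances of $Z$ and $Y$ differ by at most $2\delta+2\Delta\le\ell^{-17}$. Lemma 2 with $T=\ell^6$ then completes (a). We also see that neighbors satisfy $|R_{ij}|>\Delta$.

For (c), write $K=EE^\top$, where the $n\times n$ matrix $E$ has unit rows $y_j^\top$. Put $A=n^{-1}E^\top E$ and $B=\sum_ay_{i_a}y_{i_a}^\top$. Gaussian conditioning gives
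$$R=\delta I+(1-2\delta)\,E\big(I+\tfrac{1-2\delta}\delta B\big)^{-1}E^\top .$$
We use the matrix Chernoff bound (Tropp (2012)). It states that if independent positive semidefinite $n\times n$ matrices have norm at most $L$ and their sum has mean $FI$, then the sum dominates $FI/2$ except with probability $ne^{-F/(8L)}$. With $\lambda=\ell^2/F$, apply it to
$$(A+\lambda I)^{-1/2}(y_{i_a}y_{i_a}^\top+\lambda I)(A+\lambda I)^{-1/2},\qquad L=1+1/\lambda .$$
Except with probability $ne^{-\ell^2/16}$ we get $B+\ell^2I\succeq FA/2$. Then $I+\frac{1-2\delta}\delta B\succeq FA/(2\ell^2)$, and so $\|R\|\le3n\ell^2/F$.

Since $\sum_iR_{ij}^2\le\|R\|R_{jj}\le\|R\|$, each index has at most $\|R\|/\Delta^2=\tilde O(n/F)$ neighbors. Chernoff's bound for sampling without replacement and a union bound give (c). □

*Proof of Lemma 5.* We combine the chain of Kahalé (2017) with randomized projections in the manner of Strohmer and Vershynin (2009). Consider one copy of $\tilde Y$ and one batch. Let $O$ be the set of coordinates already generated, including the landmarks. Let $O'\supset O$ also contain the new ones, and put $q=|O'|$. We may assume that the known values are at most $\ell$ in absolute value. We must sample the new values given the old ones.

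Restrict $M$ to $O'$ and subtract $\delta/2$ from the diagonal entries outside $O$. The result $M'\succeq(\delta/2)I$ is the Gram matrix of vectors $w_i\in\mathbb R^q$ with $|w_i|\le1$. We store a point $x\in\mathbb R^q$ through the numbers $z_i=\langle w_i,x\rangle$. Projecting $x$ onto the hyperplane $\langle w_i,x\rangle=y$ is then the $O(q)$ update
$$z\leftarrow z+(y-z_i)M'_{\cdot i}/M'_{ii}.$$
Suppose that $i$ is uniform on a set $D\subset O'$, and that two points differ by a vector in the span of $\{w_i:i\in D\}$. Applying the same projection to both multiplies their expected squared distance by at most $1-\delta/(2q)$.

We run two phases of $\lceil q\ell^2/\delta\rceil$ steps. In the first, we start from $0$, take $D=O'$, and draw a fresh $y\sim N(0,M'_{ii})$ at each step. These steps preserve $N(0,I)$, so the result is close to a standard Gaussian point $x^*$.

In the second phase we take $D=O$ and $y=\tilde Y_i$. The result is close to the orthogonal projection of $x^*$ onto the affine space defined by the known values. That projection has exactly the conditional law of $x^*$ given those values. The total mean squared error is at most $n^{O(1)}e^{-\ell^2/2}$.

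Last, add independent $N(0,\delta/2)$ noise to the new coordinates. This restores the covariance $M$ and turns the small mean squared error into a negligible error in total variation. The cost is $\tilde O(q^2)$ per copy and per batch. Adaptivity is harmless, because each batch is chosen from values already generated and from independent randomness. □

In the rest of the paper we fix a sketch satisfying Lemma 4, and we count requests separately from other function evaluations.

## 6 Conditional Estimation by Cluster Counting

Call $g\in\mathbb R^k$ *regular* if $|\langle a_j,g\rangle|\le2\ell^6$ for all $j$. Given $G=g$, the event $Z_j>u_j$ reads $V_j>t_j$, where
$$\beta_j=(1-|a_j|^2)^{1/2},\qquad V_j=\frac{\langle v_j,G'\rangle+s_j\zeta_j}{\beta_j},\qquad t_j=\frac{u_j-\langle a_j,g\rangle}{\beta_j}.$$
The $V_j$ are standard Gaussian. The numbers $t_j$ and $q_j=\bar\Phi(t_j)$ are available without requests, and $|t_j|\le5\ell^{15}$ for regular $g$. For a block $I$, put
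$$\psi_I(g)=\mathbb P(V_j>t_j\text{ for some }j\in I).$$

**Proposition 2.** *Let $g$ be regular and let $I$ be a block of size $m$.*

*(a) If $m\le F$, then $\psi_I\le\min\{1,\sum_{j\in I}q_j\}\le\tilde O(1)\,\psi_I$.*

*(b) If $m>F$, then $\psi_I$ can be estimated with relative error at most $7\varepsilon$, except with negligible probability. This takes $\tilde O(m+(m/F)^2)$ function evaluations and $\tilde O(m/F)$ requests in $\tilde O(1)$ batches.*

We shall reach the actual thresholds from above. Until the proof of Proposition 2, we therefore let $t$ be any thresholds with $|t_j|\le T:=\ell^{16}$ for which the probability $\psi$ of an exceedance in $I$ is at most $1-\varepsilon$. We continue to write $q_j=\bar\Phi(t_j)$.

**Moments.** Let $\mathcal N$ be the largest number of exceedances in $I$ no two of which are neighbors. By Lemma 4, non-neighbors have correlation at most $\rho=8\Delta/\delta=8\ell^{-52}$. Theorem 3 thus applies for $r\le\lceil\ell^2\rceil$. Since $\mathcal N\le n$, it follows that
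$$\mathbb P(\mathcal N\ge r)\le C\psi e^{-c\min(r,\ell^2)},\qquad\mathbb E\mathcal N^p=O(\psi)\ \text{ for each fixed }p\ge1.\tag{3}$$

For $0\le e\le\log_2m$, let $W_e$ be the set of exceedances $j\in I$ with no exceeding neighbor $i<j$ in the block of size $2^e$ containing $j$. The sets decrease in $e$, and $W_0$ is the set of all exceedances. Put $W=W_{\log_2m}$. The first exceedance belongs to $W$, so $\psi=\mathbb P(W\ne\emptyset)$. Within a block of size $2^e$, no two members of $W_e$ are neighbors. Hence
$$|W_e|\le\min\{m/2^e,\ d_m+1\}\,\mathcal N,\qquad|W|\le\mathcal N.\tag{4}$$

The measure with mass $xe^{-cx}$ at each integer $x\ge1$ has an exponential moment, so polynomials are dense in its $L^1$ space. Approximating $1/x$ and multiplying by $x$, we obtain a polynomial
$$\Pi(x)=\sum_{r=1}^{r_0}c_r\,x(x-1)\cdots(x-r+1),\qquad C\sum_{x\ge1}|\Pi(x)-1|e^{-cx}\le\varepsilon/5,$$
which depends only on $\varepsilon$. For a tuple $S$ of distinct indices in $I$, write $\omega(S)=\mathbb P(S\subset W)$. By (3) and (4),
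$$\mathbb E\,\Pi(|W|)=\sum_{1\le|S|\le r_0}c_{|S|}\,\omega(S),\qquad|\mathbb E\,\Pi(|W|)-\psi|\le\varepsilon\psi/4,\tag{5}$$
where the sum is over ordered tuples.

**Local probabilities.** For $|S|<r_0$ and $j\notin S$, put $\omega_e(S,j)=\mathbb P(S\subset W,\ j\in W_e)$. This event prescribes the sign of $V_i-t_i$ on a set $D$ of at most $r_0(d_m+1)$ indices. If the prescriptions conflict, its probability is zero. Otherwise, conditioning on $G'$ shows that its probability is
$$\mathbb E\prod_{i\in D}\Phi(z_i(G')),\qquad z_i(x)=\pm\frac{\langle v_i,x\rangle-\beta_it_i}{s_i}.\tag{6}$$

This is an integral $\int_{\mathbb R^k}e^{-\mathcal V}$ in which all eigenvalues of $\nabla^2\mathcal V$ lie in $[1,n^2]$ and $|\nabla\mathcal V(0)|\le n^2$. For such $\mathcal V$, the log-concave optimization, rounding and integration algorithms of Lovász and Vempala (2006) estimate the integral within a factor $1+\eta$, with failure probability $e^{-\ell^2}$. The number of operations and of evaluations of $\mathcal V$ is polynomial in $k$, $\ell$ and $1/\eta$.

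We take $\eta\in(0,1)$ to be a small constant depending on $\varepsilon$. Once the vectors $v_i$, $i\in D$, are known, $\tilde O(|D|)$ evaluations therefore give
$$\bar\omega_e(S,j)\in[\omega_e(S,j),\ (1+\eta)\omega_e(S,j)].$$

We cannot afford a request for every $j$. The next lemma lets us reject most indices without one.

**Lemma 6.** *Let $m>F$, $|S|<r_0$ and $\omega(S)\ge e^{-2T^2}$. Suppose that the vectors $v_i$ entering the representation (6) of $\omega(S)$ are known. With $\tilde O(m+(m/F)^2)$ function evaluations one can find a set $\mathcal E(S)$ of size $\tilde O(m/F)$ such that, except with negligible probability,*
$$\mathbb P(V_j>t_j\mid S\subset W)\le14\,Tq_j\qquad\text{for all }j\in I\setminus\mathcal E(S).$$

Each tuple $S$ will carry an estimate $\bar\omega(S)\in[\omega(S),(1+\eta)\omega(S)]$. We set $\mathcal E(\emptyset)=\emptyset$, and $\mathcal E(S)=I$ if $\bar\omega(S)<e^{-T^2}$. Otherwise $\mathcal E(S)$ is given by Lemma 6. Define
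$$\bar\omega_{-1}(S,j)=14\,T\bar\omega(S)q_j\quad(j\notin\mathcal E(S)),\qquad\bar\omega_{-1}(S,j)=\infty\quad(j\in\mathcal E(S)).$$
Writing $Sj$ for $S$ followed by $j$, every $\bar\omega_e(S,j)$ with $e\ge-1$ is an upper bound for $\omega(Sj)$.

The following algorithm is a Horvitz and Thompson (1952) estimator of the sum in (5). Its input is a scale $y\ge y_0:=\bar\Phi(5\ell^{15})$.

**Algorithm 1**

1. Set $\tau=\eta y$. Retain the empty tuple, with $\pi(\emptyset)=\bar\omega(\emptyset)=1$.
2. For $r=1,\dots,r_0$, each retained $S$ of length $r-1$, and each $j\in I\setminus S$:
   - Draw a uniform variable $\mathsf U$ on $[0,1]$.
   - For $e=-1,0,\dots,\log_2m$ in turn, compute $\bar\omega_e(S,j)$. Discard $(S,j)$ as soon as $\mathsf U\pi(S)\tau>\bar\omega_e(S,j)$.
   - If the pair survives, retain $Sj$ with $\pi(Sj)=\min\{\pi(S),\min_e\bar\omega_e(S,j)/\tau\}$ and $\bar\omega(Sj)=\bar\omega_{\log_2m}(S,j)$.
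3. Output $\sum c_{|S|}\,\bar\omega(S)/\pi(S)$, summed over the retained nonempty tuples.

**Lemma 7.** *Let $m>F$, $y\ge y_0$ and $\psi\le\min\{2y,1-\varepsilon\}$. Within the budgets of Proposition 2(b), one can compute $\hat\psi$ with $|\hat\psi-\psi|\le\varepsilon y$, except with negligible probability.*

We now prove the two lemmas and then the proposition.

*Proof of Lemma 6.* Represent $\omega(S)$ as in (6), and let $\nu$ be the law of $G'$ given $S\subset W$. Integration by parts gives
$$\mathbb E_\nu G'=\sum_{i\in D}\pm\lambda_iv_i,\qquad\lambda_i=\frac1{s_i}\,\mathbb E_\nu\frac{\varphi(z_i)}{\Phi(z_i)}.$$
The relative entropy of $\nu$ with respect to the standard Gaussian law is nonnegative. This says that
$$\mathbb E_\nu\sum_{i\in D}-\log\Phi(z_i)\le-\log\omega(S)\le2T^2.$$
Treating the ranges $z\le0$, $0<z\le\ell$ and $z>\ell$ separately shows that $\varphi(z)/\Phi(z)\le O(\ell)(-\log\Phi(z))+1/n$. Therefore $\sum_i\lambda_i=O(\delta^{-1/2}\ell T^2)=O(\ell^{42})$.

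The quantity $s_i\lambda_i\omega(S)$ is the integral (6) with one factor $\Phi$ replaced by $\varphi$. We can thus compute numbers $\bar\lambda_i\in[\lambda_i,2\lambda_i]$ for all $i\in D$ with $\tilde O(|D|^2)$ evaluations. Mark each $i\in D$ independently with probability $\min\{1,\ell^{28}\bar\lambda_i\}$. Let $\mathcal E(S)$ consist of $D$ and all neighbors in $I$ of the marked indices. Except with negligible probability only $\tilde O(1)$ indices are marked, which gives the stated size and cost.

An index $j$ with $\sum_{i\in D,\,i\sim j}\lambda_i>\ell^{-26}$ escapes $\mathcal E(S)$ with probability at most $e^{-\ell^2}$. We may therefore assume that none does. For $j\notin\mathcal E(S)$, Lemma 4 then gives
$$|\mathbb E[V_j\mid S\subset W]|\le\sqrt{2/\delta}\,\big(\ell^{-26}+O(\Delta\ell^{42})\big)\le1/T.$$

Given $S\subset W$, the pair $(G',\zeta_j)$ has a density $e^{-\mathcal V}$ with $\nabla^2\mathcal V$ at least the identity, and $V_j$ is a unit linear functional of this pair. By the inequality of Brascamp and Lieb (1976), $V_j$ has variance at most one under this law and under all its exponential tilts. Chernoff's bound now yields
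$$\mathbb P(V_j>t_j\mid S\subset W)\le e^{-(t_j-1/T)_+^2/2}\le e^{1-(t_j)_+^2/2}\le14\,T\,\bar\Phi(t_j).\qquad\square$$

*Proof of Lemma 7.* Imagine that all the $\bar\omega_e(S,j)$ and $\mathcal E(S)$ are generated in advance, independently of the uniform variables. There are polynomially many, so all are valid except with negligible probability. We condition on them. Then $\pi(S)$ is the probability that $S$ is retained. Since $\omega(Sj)\le\omega(S)$, induction gives
$$\pi(S)\ge\min\{1,\omega(S)/\tau\}.$$

*Accuracy.* Fix $r\le r_0$. Let $m_r$ be the sum of $\omega(S)/\pi(S)$ over the retained tuples of length $r$. It is unbiased for the $r$th factorial moment of $|W|$.

For $|S|\le r$, let $\Omega(S)$ be the sum of $\omega$ over all $r$-tuples beginning with $S$. Then $\Omega(S)\le\mathbb E[|W|^{r-|S|};S\subset W]$, and the Cauchy–Schwarz inequality gives
$$\Omega(S)^2\le\omega(S)\,\mathbb E[|W|^{2r-2|S|};S\subset W].$$
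The sums of $\Omega(S)/\pi(S)$ over the retained tuples of lengths $0,1,\dots,r$ form a martingale that ends at $m_r$. Adding the variances of its increments and using (3), we obtain
$$\mathrm{Var}(m_r)\le\sum_{\substack{1\le|S|\le r\\0<\pi(S)<1}}\frac{\Omega(S)^2}{\pi(S)}\le r\tau\,\mathbb E|W|^{2r}=O(\eta y^2).$$
Replacing $\omega$ by $\bar\omega$ changes $m_r$ by at most $\eta m_r$, which has mean $O(\eta y)$. By (5), if $\eta$ is small enough, the output is within $\varepsilon y$ of $\psi$ with probability at least $0.9$.

*Cost.* The expected number of retained tuples is at most $1+2r_0\mathbb E|W|^{r_0}/\tau=O(1)$. Each needs $\tilde O(m+(m/F)^2)$ evaluations for $\mathcal E(S)$ and for the tests with $e=-1$. Since $n^{r_0+1}e^{-T^2}/\tau=o(1)$, tuples with $\bar\omega(S)<e^{-T^2}$ can be ignored in the count.

By (3) and (4), $\sum_{j\in I}q_j=\mathbb E|W_0|=\tilde O(m\psi/F)$. Together with the size of $\mathcal E(S)$, this shows that on average $\tilde O(m/F)$ pairs pass test $-1$. For $e\ge0$, the expected number of pairs that pass test $e$ is at most
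$$\sum_{S,j}\frac{\bar\omega_e(S,j)}\tau\le\frac2\tau\sum_{r<r_0}\mathbb E\big[|W|^r|W_e|\big]=\tilde O\big(\min\{m/2^e,\ m/F\}\big).$$
So on average $\tilde O(\min\{m/2^e,m/F\})$ pairs undergo test $e$, for each $e\ge0$. One such test requires:

- a scan of a block of size $2^e$ for the neighbors of $j$;
- $\tilde O(1+2^e/F)$ requests;
- $\tilde O(m/F)$ evaluations for the integral (6).

Summing over $e$ gives the stated budgets in expectation. Pairs with the same $r$ and $e$ share one batch.

Abort the run if it exceeds twenty times either expected budget. It still succeeds with probability at least $3/4$, and the median of $\lceil\ell^2\rceil$ runs fails with negligible probability. □

*Proof of Proposition 2.* In (a), the first inequality is the union bound. The second is trivial if $\psi_I>1/2$. Otherwise it follows from (3) and (4), since $\sum_{j\in I}q_j=\mathbb E|W_0|$ and $d_m=\tilde O(1)$.

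For (b), let $\psi(x)$ be the probability of an exceedance in $I$ at the thresholds $t+x$, and put $\psi^+(x)=\max\{y_0,\psi(x)\}$. Note that $\psi(15\ell^{15})\le y_0\le\psi(0)=\psi_I$. Decrease $x$ from $15\ell^{15}$ to $0$ in $\tilde O(1)$ steps of length at most $\varepsilon/(6T)$. By Lemma 1, each step multiplies $\psi$ and $\psi^+$ by at most $1+\varepsilon$.

Start with $y=y_0$. At each value of $x$, apply Lemma 7 and then replace $y$ by $\max\{y_0,\hat\psi\}$. If $y>1-4\varepsilon$, stop and return $1$. If this never happens, return the last $y$.

We claim that before each application, $\psi^+/2\le y\le2\psi^+$ and $\psi\le1-\varepsilon$. This holds at the start. If it holds before an application, the updated $y$ satisfies $|y-\psi^+|\le2\varepsilon\psi^+$. If we do not stop, then $\psi^+\le1-2\varepsilon$, and the claim holds at the next step.

If we stop, then $\psi_I\ge\psi^+\ge1-6\varepsilon$, so the value $1$ has relative error at most $7\varepsilon$. Otherwise the last $y$ has relative error at most $2\varepsilon$. □

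## 7 Target Sampling and Complexity Analysis

It remains to average $\psi_I(G)$ over $G$ when $I$ is the whole index set. Put
$$\bar p=\sum_j\bar\Phi(u_j),\qquad\Lambda=\frac{1+7\varepsilon}{1-7\varepsilon},\qquad L=\log_2n,$$
and note that $\Lambda^L\le n^{21\varepsilon}$. For a given $G$, let $\hat\psi_I=\min\{1,\sum_{j\in I}q_j\}$ if $|I|\le F$. If $|I|>F$, let $\hat\psi_I$ be the estimate of Proposition 2(b). Within one trial, each $\hat\psi_I$ is computed at most once.

**Algorithm 2 (one trial)**

1. Targeting:
   - Choose $J=j$ with probability $\bar\Phi(u_j)/\bar p$.
   - Draw a standard Gaussian $z$ conditioned on $z>u_J$. Then draw $G\sim N(za_J,\ I_k-a_Ja_J^\top)$.
2. Climbing: Start at the block $\{J\}$. From a block $I'$ with sibling $I''$ and parent $I$, move to $I$ with probability
$$\min\Big\{1,\ \frac{\hat\psi_I}{\Lambda(\hat\psi_{I'}+\hat\psi_{I''})}\Big\}.$$
   Otherwise abandon the trial.
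3. The trial succeeds if it reaches the block of size $n$.

We run rounds of $1,2,4,\dots$ independent trials until some round contains at least $\ell^2$ successes. The output is $\bar p\Lambda^L$ times the frequency of success in that round.

*Proof of Theorem 2.* Step 1 draws $G$ from its law given $Z_J>u_J$. Thus $(J,G)$ has density $q_j(g)/\bar p$ with respect to the product of counting measure and the standard Gaussian law.

A standard Gaussian $G$ is irregular with probability at most $2ne^{-2\ell^{12}}$. This is negligible even after division by $\bar\Phi(\ell^6)$. In the analysis we may therefore replace $\hat\psi_I$, for $|I|>F$, by $\psi_I$ whenever $G$ is irregular or the estimate misses its tolerance. Over polynomially many trials, this changes the algorithm with negligible probability.

*Accuracy.* Both $\psi_I$ and $\min\{1,\sum_Iq_j\}$ are subadditive in $I$, and the second dominates the first. Hence $\hat\psi_I\le\Lambda(\hat\psi_{I'}+\hat\psi_{I''})$, and the minimum in Step 2 equals its second argument.

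Regard the whole family $(\hat\psi_I)$ as drawn given $G$, independently of $J$. Summing over the two children of a block, induction on $e$ gives
$$\mathbb P(\text{the trial reaches }I)=\Lambda^{-e}\,\mathbb E\hat\psi_I/\bar p\qquad(|I|=2^e),\tag{7}$$
where the expectation refers to a standard Gaussian $G$. In particular, the probability $\varpi$ of success satisfies
$$|\bar p\Lambda^L\varpi-P_Z(u)|\le7\varepsilon P_Z(u).$$
Since $\bar p\le nP_Z(u)$, the number $1/\varpi$ is polynomial in $n$.

By Chernoff's bound, except with negligible probability, the last round has between $\ell^2/(2\varpi)$ and $4\ell^2/\varpi$ trials, and its frequency of success has relative error at most $\varepsilon$. By Lemma 4(a), the output is then within relative error $9\varepsilon$ of $P_Y(u)$.

*Cost.* Proposition 2 and the bound on irregular $G$ give $\mathbb E\hat\psi_I\le\tilde O(1)P_Z(u)$ for every block. By (7), among $O(\ell^2/\varpi)$ trials the expected number that reach a block of size $m$ is $\tilde O(n^{1+21\varepsilon}/m)$.

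Each of these spends $\tilde O(m+(m/F)^2)$ evaluations and $\tilde O(m/F)$ requests on its next move. Summing over $m$, we obtain on average
$$\tilde O\big(n^{21\varepsilon}(n+n^2/F^2)\big)\text{ evaluations},\qquad Q=\tilde O(n^{1+21\varepsilon}/F)\text{ requests}.$$
The trials of a round advance in parallel, so there are $\tilde O(1)$ batches. Abort if either total exceeds twenty times its bound. Adding the construction of the sketch and the cost in Lemma 5, the whole run uses
$$\tilde O\big(nF+n^{42\varepsilon}(n/F)^2\big)=\tilde O(n^{4/3+42\varepsilon})$$
function evaluations and succeeds with probability at least $3/4$. The median of $\lceil\ell^2\rceil$ independent runs proves the theorem. □

We close with the lower bound.

*Proof of Proposition 1.* Choose an integer $p\ge2$ with $1/(pH_\mu)<\xi/2$. For $i^p\le j<(i+1)^p$, set $\sigma_j=i^{pH_\sigma}$ and $\mu_j=i^{pH_\mu}$. These sequences are regularly varying with the required indices. The minimum $u_*$ of $(b+\mu_j)/\sigma_j$ is attained when $i^p\asymp b^{1/H_\mu}$. For large $b$ it is therefore attained on a set $B$ of at least $b^{1/H_\mu-\xi/2}$ indices.

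Let $\zeta$ and $\zeta'$ be independent standard Gaussians. For the process $X_j=\sigma_j\zeta$ we have $\alpha(b)=\bar\Phi(u_*)$. Now choose $J$ uniformly from $B$ and replace $X_J$ by $\sigma_J\zeta'$. This gives $\alpha(b)=2\bar\Phi(u_*)-\bar\Phi(u_*)^2$.

By Chebyshev's inequality, the estimator has relative error at most $1/4$ with probability at least $2/3$. For large $b$ it therefore distinguishes the two cases with that probability. But the two runs coincide unless a covariance involving $J$ is read, and with $q$ readings this happens with probability at most $2q/|B|$. Hence $q\ge|B|/6$. □

## References

Adler, R., Blanchet, J. and Liu, J. (2012) Efficient Monte Carlo for high excursions of Gaussian random fields. *Ann. Appl. Probab.* **22**, 1167–1214.

Aldous, D. (1989) *Probability Approximations via the Poisson Clumping Heuristic*. Springer. New York.

arXiv:2612.44832. Near-optimal clusters in dependent Gaussian vectors. *Preprint*.

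Bach, F. (2013) Sharp analysis of low-rank kernel matrix approximations. *Proc. Conference on Learning Theory*.

van den Berg, J. and Kesten, H. (1985) Inequalities with applications to percolation and reliability. *J. Appl. Probab.* **22**, 556–569.

Blanchet, J. and Li, C. (2010) Efficient simulation for the maximum of infinite horizon Gaussian processes. *Preprint*, version of May 4, 2010.

Brascamp, H. and Lieb, E. (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**, 366–389.

Brazitikos, S., Giannopoulos, A., Valettas, P. and Vritsiou, B.-H. (2014) *Geometry of Isotropic Convex Bodies*. American Mathematical Society. Providence, RI.

Cao, J. and Katzfuss, M. (2023) Linear-cost Vecchia approximation of multivariate normal probabilities. arXiv:2311.09426.

Chatterjee, S. (2014) *Superconcentration and Related Topics*. Springer. Cham.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015) Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162**, 47–70.

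Dieker, A.B. (2005) Extremes of Gaussian processes over an infinite horizon. *Stoch. Proc. Appl.* **115**, 207–248.

Ding, J., Eldan, R. and Zhai, A. (2015) On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* **43**, 3468–3493.

Ehrhard, A. (1983) Symétrisation dans l'espace de Gauss. *Math. Scand.* **53**, 281–301.

Horvitz, D. and Thompson, D. (1952) A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* **47**, 663–685.

Hüsler, J. and Piterbarg, V. (1999) Extremes of a certain class of Gaussian processes. *Stoch. Proc. Appl.* **83**, 257–271.

Hüsler, J. and Reiss, R.-D. (1989) Maxima of normal random vectors: between independence and complete dependence. *Stat. Prob. Letters* **7**, 283–286.

Kahalé, N. (2017) Efficient simulation of high dimensional Gaussian vectors. arXiv:1702.08738.

Karp, R., Luby, M. and Madras, N. (1989) Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* **10**, 429–448.

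Li, X. and Liu, J. (2015) Rare-event simulation and efficient discretization for the supremum of Gaussian random fields. *Adv. Appl. Probab.* **47**, 787–816.

Lovász, L. and Vempala, S. (2006) Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *Proc. 47th IEEE FOCS*, 57–68.

Meka, R. (2012) A polynomial time approximation scheme for computing the supremum of Gaussian processes. arXiv:1202.4970.

Mourtada, J. (2023) Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Ota, H. (2026) Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.

Owen, A., Maximov, Y. and Chertkov, M. (2019) Importance sampling the union of rare events with an application to power systems analysis. *Electron. J. Stat.* **13**, 231–254.

Paouris, G. and Valettas, P. (2018) A Gaussian small deviation inequality for convex functions. *Ann. Probab.* **46**, 1441–1454.

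Strohmer, T. and Vershynin, R. (2009) A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* **15**, 262–278.

Tropp, J. (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.
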